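# Many Invalid Proxies and Volatility Shifts: A Sharp Identification Condition and Efficient Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a proxy-SVAR whose impulse responses change across volatility regimes, stability restrictions give local identification and standard inference if a Jacobian has full rank and the number of proxies is fixed (Angelini, Fanelli and Neri, 2024). This paper replaces the rank condition by one that is global, concerns only the target responses, and applies along arbitrary drifting sequences. The break may have any size, and the proxies may be weak, contaminated and more numerous than the observations. The condition is sufficient in general and necessary under normality. One minimum distance estimator attains the implied rate on every sequence. At regular points, under rate conditions, it yields standard normal $t$-statistics, and with spherical normal errors it is efficient. In particular, responses that change freely across regimes can be recovered from proxies that are all local-to-zero and contaminated, provided their loadings are stable. This is possible exactly when the smallest concentration eigenvalue outgrows the square root of the number of proxies.

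## 1 Introduction

Proxy-SVARs identify structural shocks through external variables that are correlated with the target shocks and uncorrelated with the others (Mertens and Ravn, 2013; Stock and Watson, 2018). Both properties are often in doubt. Moreover, macroeconomic samples contain volatility breaks, and impulse response functions (IRFs) need not survive them.

Angelini, Fanelli and Neri (2024), henceforth AFN, treat these problems together. They specify which structural parameters are constant across regimes. Their Propositions 2 and 3 show that, at a regular point, the full parameter vector is locally identified if and only if a Jacobian has full column rank. Minimum distance inference is then standard, even with weak or contaminated proxies.

That result leaves open the case in which the invalid proxies are needed. If the rank condition holds only because of the proxies, it can fail in the limit as they become local-to-zero. Section 3 shows that this happens in AFN's fiscal specification. One remedy is to collect more proxies, which is easier when exogeneity is not required, but their theory holds the number of proxies fixed.

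This paper keeps AFN's model, with arbitrary linear stability restrictions, and adds a panel of $N$ further proxies. Its contributions are the following.

1. **Identification.** An explicit distance $D_T$ determines whether the target IRFs can be learned, and at what rate (Proposition 1). The result needs no regular point, no identification of the other shocks, and no bound on $N$, on proxy strength or on the size of the break.
2. **Estimation.** One estimator attains that rate on every sequence (Proposition 2). Its $t$-statistics can be standard normal even when the volatility moments fail the order condition (Proposition 3).
3. **Efficiency.** With spherical measurement errors the panel never raises the asymptotic variance. Under normality no regular estimator has a smaller one (Proposition 4).

AFN's rank condition and limit distribution are the special case with $N=0$ and fixed parameters.

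**Connections with the literature.** Stability restrictions go back to Magnusson and Mavroeidis (2014) and Bacchiocchi and Fanelli (2015). Bacchiocchi and Kitagawa (2024) show that they can leave several isolated equivalent points. Montiel Olea et al. (2021) study weak proxies, and Lewis (2022) studies weak breaks. Huang and Neri (2026) set-identify IRFs from a given collection of proxies by bounding their contamination. Here contamination is not bounded and the collection may grow.

Several ideas come from linear instrumental variables (IV) regression. The information factor $\mu^2/(\mu+N)$ appears in Bekker (1994) and, for singular subspaces, in Cai and Zhang (2018). The threshold $\mu/\sqrt N\to\infty$ is due to Chao and Swanson (2005) and Mikusheva and Sun (2022); see also Newey and Windmeijer (2009). Averaging over rotations of the instruments follows Chamberlain (2007) and Chioda and Jansson (2009). The closest estimators are those of Chamberlain and Imbens (2004) and Kolesár (2018), for one endogenous regressor. The treatment of mixed rates is related to Antoine and Renault (2012), and the use of confidence sets to define identification to Dufour (1997).

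To my knowledge, the new elements are matching upper and lower bounds for a concentration matrix with arbitrary eigenvalues, and their combination with nonlinear volatility moments that may identify little or nothing.

**Structure of the paper.** Section 2 presents the model and the results. Section 3 applies them to AFN's fiscal specification. Section 4 concludes. The supplementary material at the end contains the proofs.

## 2 Proxy-SVARs with Volatility Shifts and a Panel of Proxies

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|a\|_K^2:=\operatorname{tr}(a'Ka)$.

### 2.1 Baseline Model and Proxy Properties

The sample is split at known dates into $M$ regimes of lengths $T_m=\tau_mT$. For $t$ in regime $m$,

$$
Y_t=\Pi_mX_t+u_t,\qquad 
\begin{pmatrix}u_t\\ z_t\end{pmatrix}=G_m\xi_t,\qquad 
G_m=\begin{pmatrix}H_m&0\\ R_{z,m}&\Omega_{tr,m}\end{pmatrix}. \tag{1}
$$

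Here $Y_t$ is $n\times1$, $X_t$ collects its lags, and $z_t$ holds a fixed number $r\ge0$ of proxies. The vector $\xi_t$ stacks the structural shocks $\varepsilon_t$ and the measurement errors. Its covariance matrix $\Psi_m$ is diagonal, with leading block $\Lambda_m$.

Stability restrictions make $(G_m,\Psi_m)$ affine in a parameter $\theta\in\Theta\subset\mathbb R^d$, with true value $\theta_0$. Let $\sigma(\theta)$ stack the vectors $\operatorname{vech}(G_m\Psi_mG_m')$, and let $J(\theta):=\partial\sigma/\partial\theta'$. AFN's condition is $\operatorname{rank}J=d$. The target is a continuous function $g(\theta)$, such as the on-impact responses to one shock. Later responses follow on multiplying by the reduced-form moving average matrices.

The panel consists of $N$ further proxies,

$$
w_t=R_m\varepsilon_t+v_t,\qquad (R_1,\dots,R_M)\,C=0, \tag{2}
$$

where $C$ is a known matrix of full column rank with $p:=nM$ rows. For $M=2$, the choice $C=(I_n,-I_n)'$ says that the loadings do not break, and leaves relevance and contamination free. Keeping only its columns for the non-target shocks lets relevance change. Exogeneity restrictions can also be placed in $C$.

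Define

$$
B:=(R_1H_1^{-1},\dots,R_MH_M^{-1}),\qquad A(\theta):=\operatorname{diag}(H_1,\dots,H_M)\,C .
$$

The $N\times p$ matrix $B$ is a reduced-form parameter, and its only restriction is $BA(\theta_0)=0$. When $N=0$, all panel terms below are deleted.

### 2.2 DGP and Assumptions

Let $\hat u_t$ be the regime-by-regime least squares residuals, and let $\hat\sigma$ collect the sample second moments of $(\hat u_t',z_t')'$ in each regime. The values of $\theta_0$, $N$, $B$ and the error distributions may all depend on $T$. The constant $\bar c$ is fixed.

**Assumption 1 (Baseline block).**

(i) $\Theta$ is compact, $G_m$ is nonsingular and $\Psi_m$ is positive definite on $\Theta$, and $\tau_m\ge1/\bar c$.

(ii) $\sqrt T\,V^{-1/2}(\hat\sigma-\sigma(\theta_0))\to_d\mathcal N(0,I)$, where $V$ has eigenvalues in $[1/\bar c,\bar c]$. An estimator $\hat V$ satisfies $\hat V-V=o_P(1)$.

(iii) $\max_t\|\hat u_t\|=o_P(\sqrt T)$.

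**Assumption 2 (Panel).** In regime $m$, $v_t=\Omega_m^{1/2}e_t$, where the unknown matrix $\Omega_m$ has eigenvalues in $[1/\bar c,\bar c]$. The entries $e_{it}$ are independent, with mean zero, variance one and fourth moments at most $\bar c$. They are independent of the $\sigma$-field $\mathcal F$ generated by all $(Y_t,z_t)$.

Assumption 1(ii) is the limit that AFN obtain from mixing conditions. A sequence of DGPs satisfying both assumptions is *admissible*. Put $\omega_m^2:=\operatorname{tr}\Omega_m/N$. The errors are *spherical* if $\Omega_m=\omega_m^2I_N$.

A sequence is *Gaussian* if the $\xi_t$ and $e_t$ are independent normal vectors, the $\Pi_m$ are fixed and stable, and the initial values are fixed. I take $\bar c$ and $\hat V$ so that Gaussian sequences are admissible, as standard VAR asymptotics allow. For them, $TV^{-1}$ is the Fisher information for $\sigma$.

### 2.3 Stability Restrictions with Many Proxies

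#### 2.3.1 Identification

Let $\Sigma_{u,m}$ be the covariance matrix of $u_t$ in regime $m$. Let $\Gamma_m$ be the $p\times p$ block-diagonal matrix whose only nonzero block is the $m$-th, equal to $(\tau_m\Sigma_{u,m})^{-1}$. Define

$$
\Gamma:=\sum_m\omega_m^2\Gamma_m,\qquad S:=TB'B,\qquad S_N:=S+N\Gamma,\qquad K:=SS_N^{-1}S. \tag{3}
$$

Thus $S$ is the concentration matrix, and $K$ discounts it for the cost of not knowing the loadings. The relevant distance and its modulus are

$$
D_T(\theta)^2:=T\|\sigma(\theta)-\sigma(\theta_0)\|^2+\|A(\theta)\|_K^2, \tag{4}
$$

$$
\rho_T(b):=\max\{\|g(\theta)-g(\theta_0)\|:\ \theta\in\Theta,\ D_T(\theta)\le b\}.
$$

A confidence set for $g$ is *honest at level $1-\alpha$* if the limit inferior of its coverage is at least $1-\alpha$ along every admissible sequence. A *rotation* of a sequence replaces $B$ by $O_TB$, with $O_T$ orthogonal. It redistributes the signal among the proxies and leaves $D_T$ unchanged.

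The target is *asymptotically identified* along a sequence if, for each $\alpha>0$, some honest set has diameter $o_P(1)$ along that sequence and all its rotations.

**Proposition 1 (Identification).**

(i) For every $\alpha>0$ there is an honest set with the following property. For every $\epsilon>0$ there is $b$ such that, along every admissible sequence, its diameter is at most $2\rho_T(b)$ with probability at least $1-\epsilon-o(1)$.

(ii) For every $b$ there is $\alpha>0$ with the following property. Take any set honest at level $1-\alpha$ and any Gaussian sequence. Along some rotation of that sequence, the diameter is at least $\rho_T(b)$ with probability at least $1/4-o(1)$.

(iii) Consequently,

$$
\rho_T(b)\to0\quad\text{for every }b \tag{5}
$$

is sufficient for asymptotic identification along admissible sequences, and necessary along Gaussian ones.

To recover AFN's condition, take $N=0$ and $g(\theta)=\theta$, and let $\Theta$ be a small ball around a fixed regular point. Then (5) holds if and only if $\operatorname{rank}J=d$.

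#### 2.3.2 Estimation

In each regime, regress $w_t$ on $(Y_t,X_t)$. Collect the coefficients on $Y_t$ in the $N\times p$ matrix $\hat B$, and set $Z:=\sqrt T\hat B$. Let $\hat\Omega_m$ be the residual covariance matrix, with the residual degrees of freedom $\nu_m$ as divisor. Define $\hat\omega_m^2$, $\hat\Gamma_m$ and $\hat\Gamma$ by substituting sample moments. Put

$$
\hat L:=\begin{cases}I_p-N(Z'Z)^{-1}\hat\Gamma&\text{if }Z'Z\succeq N\hat\Gamma/2,\\ I_p&\text{otherwise,}\end{cases}
\qquad \hat K:=\hat L'Z'Z\hat L .
$$

The estimator $\hat\theta$ minimizes over $\Theta$ the criterion

$$
Q_T(\theta):=T\|\hat\sigma-\sigma(\theta)\|^2_{\hat V^{-1}}+\operatorname{tr}\big[(A(\theta)'\hat\Gamma A(\theta))^{-1}A(\theta)'\hat KA(\theta)\big]. \tag{6}
$$

The first term is AFN's criterion. The second inverts no $N\times N$ matrix. Without the shrinkage $\hat L$, a panel of pure noise would add fluctuations of order $\sqrt N$ to the criterion. With it, they are bounded.

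**Proposition 2 (Rate of the estimator).** For every $\epsilon>0$ there is a constant $c_\epsilon$, common to all admissible sequences, such that with probability at least $1-\epsilon-o(1)$,

$$
c_\epsilon^{-1}D_T(\theta)-c_\epsilon\le Q_T(\theta)^{1/2}\le c_\epsilon D_T(\theta)+c_\epsilon\qquad\text{for all }\theta\in\Theta. \tag{7}
$$

On this event, $\|g(\hat\theta)-g(\theta_0)\|\le\rho_T(2c_\epsilon^2)$.

Normal limits require in addition that curvature be negligible. Write $J:=J(\theta_0)$, $A_0:=A(\theta_0)$ and $W:=A_0'\Gamma A_0$. Let $\dot A$ be the linear part of the affine map $A$. Define the symmetric matrix $\mathcal I$ by

$$
h'\mathcal Ih:=T\,h'J'V^{-1}Jh+\operatorname{tr}\big[W^{-1}\dot A(h)'K\dot A(h)\big]. \tag{8}
$$

**Assumption 3 (Regularity).**

(i) $\theta_0$ converges to an interior point of $\Theta$ near which $J(\theta)$ has constant rank.

(ii) For some $a_T\to0$ with $\|K\|a_T^4\to0$, and for every $b$, $\max\{\|\theta-\theta_0\|:D_T(\theta)\le b\}=O(a_T)$.

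(iii) $g$ is scalar and twice continuously differentiable, and $a_T^2=o(\gamma_T)$, where $\gamma_T^2:=\nabla g(\theta_0)'\mathcal I^{-1}\nabla g(\theta_0)$.

Part (i) is AFN's regular point condition, except that the rank may be less than $d$. Parts (i) and (ii) imply that $\mathcal I$ is eventually invertible. Corollary 1 gives primitive conditions for (ii) and (iii).

Let $\hat J,\hat A,\hat W,\hat{\mathcal I}$ be the sample versions at $\hat\theta$. Put

$$
\tilde h:=\hat{\mathcal I}^{-1}\nabla g(\hat\theta),\qquad \hat F:=\hat L\dot A(\tilde h)\hat W^{-1}\hat A',\qquad 
\hat t_{ml}:=\operatorname{tr}(\hat\Omega_m\hat\Omega_l)-\mathbb I(m=l)\frac{(\operatorname{tr}\hat\Omega_m)^2}{\nu_m}.
$$

The last correction is that of Bai and Saranadasa (1996). The squared standard error is

$$
se^2:=T\,\tilde h'\hat J'\hat V^{-1}\hat J\tilde h+\sum_m\operatorname{tr}(\hat\Gamma_m\hat F'Z'\hat\Omega_mZ\hat F)+\sum_{m,l}\hat t_{ml}\operatorname{tr}(\hat\Gamma_m\hat F\hat\Gamma_l\hat F). \tag{9}
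$$

**Proposition 3 (Standard inference).** Under Assumptions 1–3,

$$
\frac{g(\hat\theta)-g(\theta_0)}{se}\to_d\mathcal N(0,1),
$$

and both $se/\gamma_T$ and $\gamma_T/se$ are $O_P(1)$. With spherical errors, $se/\gamma_T\to_P1$.

When $J$ has full column rank, (8) gives $\gamma_T^2\le\nabla g'(TJ'V^{-1}J)^{-1}\nabla g$. The right side is the variance of AFN's estimator. A spherical panel therefore costs nothing, even if it is pure noise and $N\gg T$.

A *local perturbation* replaces $(\theta_0,B)$ by $(\theta_1,O_TB\mathcal M_T)$. Here $O_T$ is orthogonal, $B\mathcal M_TA(\theta_1)=0$, $\mathcal M_T\to I_p$, and both $D_T(\theta_1)$ and $\|\mathcal M_T-I_p\|_K$ are bounded. An estimator $\tilde g$ is *regular* if $(\tilde g-g(\theta_1))/\gamma_T$ has the same limit law under all local perturbations.

**Proposition 4 (Efficiency).** Along a Gaussian sequence with spherical errors that satisfies Assumption 3, $g(\hat\theta)$ is regular with limit law $\mathcal N(0,1)$. No regular estimator has a limit law with variance below one.

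### 2.4 When Invalid Proxies Replace the Rank Condition

**Corollary 1 (Augmented rank condition).** Fix $\theta_0$ and let $S=\mu_TS_*$ for a fixed matrix $S_*\neq0$. Put

$$
\kappa_T:=\frac{\mu_T^2}{\mu_T+N},\qquad \Theta_\sigma:=\{\theta\in\Theta:\sigma(\theta)=\sigma(\theta_0)\},\qquad \Theta_*:=\{\theta\in\Theta_\sigma:S_*A(\theta)=0\}.
$$

(i) If $\kappa_T$ is bounded, (5) holds if and only if $g$ is constant on $\Theta_\sigma$. If $\kappa_T\to\infty$, it holds if and only if $g$ is constant on $\Theta_*$.

(ii) Suppose $\kappa_T\to\infty$ and $\kappa_T=o(T^2)$. Let $\theta_0$ be an interior regular point of $J$, with $\Theta_*=\{\theta_0\}$ and

$$
\operatorname{rank}\begin{pmatrix}J\\ \partial\operatorname{vec}(S_*A)/\partial\theta'\end{pmatrix}=d .
$$

Then Assumption 3(i)–(ii) holds with $a_T=\min(T,\kappa_T)^{-1/2}$. For smooth scalar $g$, part (iii) holds if $\nabla g$ is outside the row space of $J$. It also holds if $\nabla g\ne0$ and $\kappa_T^2/T\to\infty$.

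Local-to-zero loadings correspond to $\mu_T\asymp N$, so that $\kappa_T\asymp N$. Any growing number of such proxies can thus supply the missing rank, and $N\asymp T$ restores the rate $\sqrt T$.

The next result drops every zero and stability restriction on the impact matrices. The volatility moments then fall $n^2$ short of the order condition.

**Corollary 2 (Unrestricted regime-dependent IRFs).** Let $M=2$, $r=0$, $\Lambda_1=I_n$ and $C=(I_n,-I_n)'$, with $\theta=(H_1,H_2,\Lambda_2)$ free. On $\Theta$, let the diagonal of $\Lambda_2$ be strictly decreasing and that of $H_1$ positive. Let $\theta_0$ converge to an interior point, and let $g$ consist of the $j$-th columns of $H_1$ and $H_2$. Put $\mu_T:=T\lambda_{\min}(R_1'R_1)$. Then, for every $b>0$,

$$
\rho_T(b)\asymp\min\Big\{1,\ \frac1{\sqrt T}+\frac{\sqrt{\mu_T+N}}{\mu_T}\Big\}.
$$

In particular, (5) holds if and only if $\mu_T/\sqrt N\to\infty$.

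Contamination is useful here, because $\mu_T>0$ requires the panel to load on every shock.

## 3 Fiscal Proxies and the Limits of the Volatility Shift

AFN's fiscal model has three variables, two proxies and two regimes, with $\Psi_m=I$. Its only restrictions on the impact matrices are $h_{2,3}=0$ in both regimes and $\Delta h_{3,1}=0$, where $\Delta$ denotes the change across regimes. This leaves 15 impact coefficients for 12 VAR covariances.

Hold the impact matrices fixed, with $\Delta h_{3,2}\ne0$ and with the second rows of $H_1$ and $H_2$ not proportional. Let signs be normalized on $\Theta$, and let $\theta_0$ converge to an interior point.

**Two local-to-zero proxies.** Let the relevance parameters be $O(T^{-1/2})$, with any contamination. Rotate the first two columns of $H_m$ by an angle $\alpha_m$, leaving all other parameters unchanged. The only restriction affected is

$$
h_{3,1}\cos\alpha_1+h_{3,2}\sin\alpha_1=h_{3,1}\cos\alpha_2+(h_{3,2}+\Delta h_{3,2})\sin\alpha_2 .
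$$

By the implicit function theorem, it has a curve of solutions through the origin. Along this curve $\sigma$ moves by $O(T^{-1/2})$, so $D_T$ stays bounded while the responses to the tax shock change. Thus (5) fails, however large the break.

This does not contradict AFN's propositions, which assume the rank condition, or their estimates, in which the spending proxy is strong. It shows that the rank condition can itself depend on proxy strength.

**Adding a panel.** Now add proxies with $R_1=R_2$ and $\mu_T/\sqrt N\to\infty$, where $\mu_T$ is as in Corollary 2. By (S.12) below, limit points of $\{D_T\le b\}$ have the true VAR covariances and the true value of $H_2H_1^{-1}$. Their impact matrices therefore equal the true ones times a common orthogonal matrix $O$.

The third column of $O$ is orthogonal to the second rows of both impact matrices, so it is $\pm(0,0,1)'$. The first column is orthogonal to this vector and to $(0,\Delta h_{3,2},\Delta h_{3,3})'$, so it is $\pm(1,0,0)'$. The sign normalization gives $O=I_3$. Hence (5) holds for all impact coefficients, whatever the properties of the two original proxies.

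## 4 Concluding Remarks

What volatility shifts and invalid proxies jointly reveal about regime-dependent IRFs is measured by the distance (4). Proxies that are individually too weak to use can replace restrictions on the impact matrices, and the criterion (6) extracts their information without a pre-test.

The results have limits. Break dates are known, and the panel's errors are serially independent and independent of the VAR. Exact efficiency is proved only for spherical normal errors. The critical value behind Proposition 1(i) is not computed, although by (7) any diverging critical value gives coverage tending to one. Finite-sample performance is not studied.

## Supplementary Material

The letter $c$ denotes positive constants that do not depend on $T$, $N$ or $B$.

### S.1 The Panel Moments

Moments involving $v_t$ are conditional on $\mathcal F$. They are computed on the event, of probability tending to one, that each $\hat\Sigma_{u,m}$ is within a factor two of $\Sigma_{u,m}$.

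For $t$ in regime $m$, let $x_t\in\mathbb R^p$ have $m$-th block $\sqrt T\,T_m^{-1}\hat\Sigma_{u,m}^{-1}\hat u_t$ and zeros elsewhere. Put $Z_0:=\sqrt TB$. Partitioned regression gives

$$
E:=Z-Z_0=\sum_tv_tx_t',\qquad \sum_{t\in m}x_tx_t'=\hat\Gamma_m,\qquad \max_t\|x_t\|=o_P(1).
$$

Let $\mathsf V$ have rows $v_t'$. Let $P_m$ be the $T\times T$ residual projector of regime $m$, set to zero outside that regime. Then $\hat\Omega_m=\mathsf V'P_m\mathsf V/\nu_m$.

Put $U:=\mathsf V\mathsf V'-\mathbb E\,\mathsf V\mathsf V'$. Its entries $U_{st}$, $s\le t$, are centered and uncorrelated, with variances at most $cN$. Hence

$$
\mathbb E(\operatorname{tr}\mathsf AU)^2\le cN\|\mathsf A\|^2\quad\text{for every }\mathcal F\text{-measurable }\mathsf A. \tag{S.1}
$$

Define

$$
L:=S_N^{-1}S=I-NS_N^{-1}\Gamma,\qquad \Delta:=E'E-N\hat\Gamma,\qquad \Xi:=S_N^{-1/2}(Z_0'E+\Delta).
$$

Note that $\|S_N^{1/2}La\|=\|a\|_K$.

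**Lemma 1.** The following hold, uniformly in $a$.

(a) $\hat\Gamma-\Gamma=o_P(1)$, $\ \Delta=\sum_{s,t}x_sU_{st}x_t'+O_P(\sqrt{N/T})=O_P(\sqrt N)$, and $\Xi=O_P(1)$.

(b) $S_N^{-1/2}Z'ZS_N^{-1/2}=I+O_P(N^{-1/2})+o_P(1)$.

(c) $S_N^{-1/2}(Z'Z-N\hat\Gamma)a=S_N^{1/2}La+\Xi a+O_P(N^{-1/4})(\|a\|_K+\|a\|)$.

(d) $E$, $Z(\hat L-I)$ and $Z_0(L-I)$ are $O_P(\sqrt N)$. Also $\hat L$ and $L$ are $O_P(1)$, and $0\preceq S-K\preceq N\Gamma$.

The asymptotic tail bounds of these $O_P$ terms are common to all admissible sequences.

*Proof.* All bounds come from Assumption 1 and conditional second moments, which gives the last claim. For a nonrandom matrix $y$, $\mathbb E\|E'y\|^2\le c\|y\|^2$. Also $\|Z_0S_N^{-1/2}\|\le c$ and $\|S_N^{-1/2}\|\le cN^{-1/2}$. By (S.1),

$$
N(\hat\omega_m^2-\omega_m^2)=\operatorname{tr}(P_mU)/\nu_m=O_P(\sqrt{N/T}),\qquad \sum_{s,t}x_sU_{st}x_t'=O_P(\sqrt N).
$$

This proves (a). Part (b) follows from

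$$
Z'Z-N\hat\Gamma=S+(Z_0'E+\Delta)+E'Z_0 .
$$

The remainder in (c) is $S_N^{-1/2}E'Z_0a$. Using an orthonormal basis of the range of $Z_0$, it is $O_P(N^{-1/2})\|Z_0a\|$. Since $S=K+N\Gamma S_N^{-1}S$,

$$
\|Z_0a\|^2\le\|a\|_K^2+c\sqrt N\,\|a\|\,\|a\|_K ,
$$

which proves (c).

For (d), use $E'E=N\hat\Gamma+\Delta$, $\ S-K=N\Gamma-N^2\Gamma S_N^{-1}\Gamma$ and $S_N\succeq N\Gamma$, together with $Z'Z\succeq N\hat\Gamma/2$ whenever $\hat L\ne I$. ∎

### S.2 Information after Averaging over Rotations

Suppose one observes $\mathcal Y=O\mathsf Z+\mathcal E$. Here $\mathsf Z$ is $N\times p$, $O$ is a uniformly distributed orthogonal matrix, and $\mathcal E$ is independent of $O$ with independent standard normal entries. Put $\mathsf S:=\mathsf Z'\mathsf Z$ and $\mathsf K:=\mathsf S(\mathsf S+NI)^{-1}\mathsf S$. The score for a movement of $\mathsf Z$ in the direction $\mathsf Z\delta$ is

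$$
\ell(\delta)=\mathbb E[\operatorname{tr}(\delta'\mathsf Z'O'\mathcal E)\mid\mathcal Y],
$$

which is linear in $\delta$.

**Lemma 2.**

(a) $\|\ell(\delta)\|_{L^k}\le ck\|\delta\|_{\mathsf K}$ for all $k\ge2$, where $c$ depends only on $p$.

(b) If $\delta\mathsf S=0$, then $\mathbb E\,\ell(\delta)^2\le\|\delta\|_{\mathsf K}^2+p\|\delta\|^2$.

*Proof.* Rotate the columns so that $\mathsf S=\operatorname{diag}(s_i)$, with $s_i>0$ exactly for $i\le p_0$. Let $y_i$ and $\epsilon_i$ be the columns of $O\mathsf Z$ and $\mathcal E$. Then

$$
\ell(\delta)=\sum_{i\le p_0}\sum_j\delta_{ij}\,\mathbb E[y_i'\epsilon_j\mid\mathcal Y].
$$

Fix $i\le p_0$, and write $s:=s_i$ and $\kappa:=s^2/(s+N)$. Given $(y_j)_{j\ne i}$, the vector $y_i$ is uniform on the sphere of radius $\sqrt s$ in a subspace of dimension $N_0:=N-p_0+1\ge N/p$. Let $x$ be the projection of $y_i+\epsilon_i$ on that subspace. Let $\mathcal G$ be generated by $\mathcal Y$ and $(y_j)_{j\neq i}$. Bayes' formula gives

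$$
\bar y:=\mathbb E[y_i\mid\mathcal G]=\sqrt s\,\varphi(t)\,x/\|x\|,\qquad t:=\sqrt s\|x\|,\qquad \varphi:=f'/f,
$$

where $f$ is the moment generating function of one coordinate of a uniform unit vector in $\mathbb R^{N_0}$.

The function $f$ solves $f''+(N_0-1)f'/t=f$. It also equals $\prod_l(1+t^2/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function of order $N_0/2-1$ (Watson, 1944, §15.41). The product shows that $\varphi(t)/t$ decreases from $1/N_0$. Moreover $\varphi'\ge0$, because it is a variance. Thus

$$
0\le t\varphi'\le\varphi\le\min(1,t/N_0),\qquad \varphi^2+(N_0-1)\varphi/t\le1 . \tag{S.2}
$$

Bounds of this kind are classical; see Amos (1974).

Let $\psi:=\bar y'x=t\varphi(t)$, so that $\mathbb E\psi=\mathbb E\,y_i'x=s$. The last inequality in (S.2) reads $\varphi^2\le\psi/(\psi+N_0-1)$. The right side is concave in $\psi$, so

$$
\mathbb E\|\bar y\|^2\le\frac{s^2}{s+N-p_0}\le\kappa+p . \tag{S.3}
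$$

Next, $\|\bar y\|\le\min(\sqrt s,\,s\|x\|/N_0)$ and $\|x\|_{L^k}\le\sqrt s+c\sqrt{kN_0}$. Use the first term of the minimum if $s>N_0$ and the second otherwise. This gives $\|\bar y\|_{L^k}\le c\sqrt{k\kappa}$.

For $j\ne i$, $\mathbb E[y_i'\epsilon_j\mid\mathcal G]=\bar y'\epsilon_j$, and $\epsilon_j$ is independent of $\bar y$. Its $L^k$ norm is therefore at most $ck\sqrt\kappa$.

For $j=i$, the conditional expectation is $\psi-s$. Given $O$, this is a function of $\epsilon_i$. It is centered, because the law of $\|x\|$ does not depend on $O$. By (S.2) its gradient has norm at most $2\|\bar y\|$. A centered Lipschitz function $\phi$ of a standard normal vector satisfies $\|\phi\|_{L^k}\le c\sqrt k\,\|\nabla\phi\|_{L^k}$ (Pisier, 1986, Theorem 2.2). This again gives the bound $ck\sqrt\kappa$. Conditioning on $\mathcal Y$ and summing proves (a).

In (b), only the columns $j>p_0$ contribute. These $\epsilon_j$ are observed and independent of the vectors $\hat y_i:=\mathbb E[y_i\mid\mathcal Y]$. Hence

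$$
\mathbb E\,\ell(\delta)^2=\sum_j\mathbb E\Big\|\sum_i\delta_{ij}\hat y_i\Big\|^2 .
$$

Changing the sign of $(y_i,\epsilon_i)$ preserves the joint law, so $\mathbb E\,\hat y_i'\hat y_{i'}=0$ for $i\ne i'$. Jensen's inequality and (S.3) finish the proof. ∎

The lemma applies to the panel as follows. Take spherical normal errors and coefficients $OB\mathcal M_s$, where $\mathcal M_s$ is a smooth path of invertible matrices. Let $\tilde\Gamma$ be $\Gamma$ with $\Sigma_{u,m}$ replaced by the sample second moment of the true $u_t$.

Given $\mathcal F$, the standardized coefficients from regressing $w_t$ on $u_t$ are sufficient for $s$. They have the form $\mathcal Y$, with

$$
\mathsf Z=Z_0\mathcal M_s\tilde\Gamma^{-1/2},\qquad \delta=\tilde\Gamma^{1/2}\mathcal M_s^{-1}\dot{\mathcal M}_s\tilde\Gamma^{-1/2}.
$$

Direct calculation gives

$$
\delta'\mathsf K\delta=\tilde\Gamma^{-1/2}\dot{\mathcal M}_s'\,S\big(S+N\mathcal M_s'^{-1}\tilde\Gamma\mathcal M_s^{-1}\big)^{-1}S\,\dot{\mathcal M}_s\tilde\Gamma^{-1/2}. \tag{S.4}
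$$

### S.3 Proofs of Propositions 1 and 2

*Proposition 2.* By Assumption 1, the square root of the first term in (6) obeys bounds of the form (7), with $\sqrt T\|\sigma(\theta)-\sigma(\theta_0)\|$ in place of $D_T$. The singular values of $A(\theta)$ are bounded above and away from zero on $\Theta$. It therefore suffices to compare $\|Z\hat La\|$ with $\|a\|_K$ for bounded $a$.

Choose $N_\epsilon$ so that, for $N\ge N_\epsilon$, the error in Lemma 1(b) and the factor $O_P(N^{-1/4})$ in (c) are below $1/4$ with probability at least $1-\epsilon/2-o(1)$. Outside a further event of vanishing probability, $Z'Z\succeq N\hat\Gamma/2$ then holds, and

$$
\|Z\hat La\|=\|(Z'Z)^{-1/2}(Z'Z-N\hat\Gamma)a\| .
$$

Parts (a)–(c) place this between $c^{-1}\|a\|_K-O_P(1)$ and $c\|a\|_K+O_P(1)$. For $N<N_\epsilon$, part (d) gives $\|Z\hat La\|=\|a\|_K+O_P(\sqrt{N_\epsilon})$. This proves (7).

Since $D_T(\theta_0)=0$ and $Q_T(\hat\theta)\le Q_T(\theta_0)$, it follows that $D_T(\hat\theta)\le2c_\epsilon^2$. ∎

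*Proposition 1(i).* Take the set $\{g(\theta):Q_T(\theta)\le c_\alpha^2\}$. By (7) it is honest. With probability at least $1-\epsilon-o(1)$, every $\theta$ used in it has $D_T(\theta)\le c_\epsilon(c_\alpha+c_\epsilon)$.

*Proposition 1(ii).* Normal errors with covariance $\Omega_m$ are obtained from errors with covariance $\bar c^{-1}I$ by adding independent noise. The two versions of $K$ are within constant factors of each other. It is thus enough to compare laws with spherical errors, allowing randomized events.

Let $\theta_1$ attain $\rho_T(b)$, and let $P_A$ be the orthogonal projector on the range of $A(\theta_1)$. Then $\|P_A\|_K\le cb$. The matrix $B_1:=B(I-P_A)$ satisfies $B_1A(\theta_1)=0$.

Let $\bar P_0$, $\bar P_*$ and $\bar P_1$ be the laws under $(\theta_0,OB)$, $(\theta_0,OB_1)$ and $(\theta_1,OB_1)$, averaged over uniform $O$. The middle law need not belong to the model.

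Under $\bar P_*$ and $\bar P_1$, the panel has the same law given $\mathcal F$. Their Kullback–Leibler divergence is therefore at most $cT\|\sigma(\theta_1)-\sigma(\theta_0)\|^2\le cb^2$. Hence, for any event $\mathcal A$,

$$
\bar P_*(\mathcal A)\le\frac{cb^2+\log2}{\log(1/\bar P_1(\mathcal A))}. \tag{S.5}
$$

Connect $\bar P_0$ to $\bar P_*$ by $\mathcal M_s=I-sP_A$. Work on the event $\Gamma/2\preceq\tilde\Gamma\preceq2\Gamma$. For $s<1$, $\mathcal M_s$ is an invertible contraction, so $\mathcal M_s'^{-1}\tilde\Gamma\mathcal M_s^{-1}\succeq\Gamma/c$. Then (S.4) gives $\|\delta\|_{\mathsf K}\le cb$.

Let $\pi(s)$ be the conditional probability of $\mathcal A$ given $\mathcal F$. It is continuous on $[0,1]$, and is either positive or identically zero. Hölder's inequality and Lemma 2(a) give

$$
|\pi'(s)|\le cbk\,\pi(s)^{1-1/k}\qquad(k\ge2).
$$

The choice $k=2+\log(1/\pi(s))$ shows that $\log(2+\log(1/\pi))$ is $cb$-Lipschitz. So $\pi(0)\le e^2\pi(1)^\beta$, with $\beta:=e^{-cb}$. By Jensen's inequality,

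$$
\bar P_0(\mathcal A)\le e^2\bar P_*(\mathcal A)^\beta+o(1). \tag{S.6}
$$

Now let $\mathcal A$ be the event that the confidence set misses $g(\theta_1)$. Honesty along every rotation gives $\bar P_1(\mathcal A)\le\alpha+o(1)$. For small enough $\alpha\le1/4$, (S.5) and (S.6) give $\bar P_0(\mathcal A)\le1/2+o(1)$.

The set also misses $g(\theta_0)$ with $\bar P_0$-probability at most $1/4+o(1)$. It thus contains both points with $\bar P_0$-probability at least $1/4-o(1)$, and the same bound holds for some rotation. Part (iii) follows from (i) and (ii). ∎

### S.4 Proof of Proposition 3

By passing to subsequences, assume that $N$ is constant or that $N\to\infty$.

**Step 1: local coordinates.** By the constant rank theorem, there is a smooth chart $\chi=(\chi_1,\chi_2)$ near the limit of $\theta_0$ such that $\sigma=\iota\circ\chi_1$, with $\iota$ an immersion. Put

$$
\theta(h):=\chi^{-1}\big(\chi(\theta_0)+D\chi(\theta_0)h\big).
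$$

Then $\theta(h)=\theta_0+h+O(\|h\|^2)$. Also $\sigma(\theta(h))=\iota(\chi_1(\theta_0)+D\chi_1(\theta_0)h)$, and $\|D\chi_1(\theta_0)h\|\asymp\|Jh\|$. Recall that $KA_0=0$ and $\|K\|a_T^4\to0$. For $\|h\|=O(a_T)$, it follows that

$$
\sigma(\theta(h))-\sigma(\theta_0)=Jh+O(\|Jh\|^2),\qquad \|A(\theta(h))-\dot A(h)\|_K=o(1). \tag{S.7}
$$

On this range, each of $D_T(\theta(h))$ and $\|h\|_{\mathcal I}$ is at most $c$ times the other plus $o(1)$. This $c$ does not depend on the constant in $O(a_T)$.

Choose $\beta$ so that $D_T(\theta)\le c+1$ implies $\|\theta-\theta_0\|\le\beta a_T$. For large $T$, no $h$ with $\|h\|=2\beta a_T$ can then have $\|h\|_{\mathcal I}\le1$. Therefore

$$
\|h\|\le2\beta a_T\|h\|_{\mathcal I}\quad\text{for all }h. \tag{S.8}
$$

Let $\|h_1\|=O(a_T)$, and let $\mathcal D=I+O(a_T)$ be the derivative of $\theta(\cdot)$ at $h_1$. The same representation of $\sigma$, with (S.8), gives uniformly on $\|h\|_{\mathcal I}\le1$

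$$
\sqrt T\,J(\theta(h_1))\mathcal Dh=\sqrt T\,Jh+o(1),\qquad \|\dot A(\mathcal Dh)-\dot A(h)\|_K=o(1). \tag{S.9}
$$

By Proposition 2, $\hat\theta=\theta(\hat h)$ with probability tending to one, where $\|\hat h\|_{\mathcal I}=O_P(1)$.

**Step 2: quadratic expansion.** Put $F(h):=L\dot A(h)W^{-1}A_0'$ and

$$
\zeta(h):=\operatorname{tr}[F(h)'(Z_0'E+\Delta)],\qquad \mathcal L(h):=T\,h'J'V^{-1}(\hat\sigma-\sigma(\theta_0))-\zeta(h).
$$

Since $\|S_N^{1/2}F(h)\|\le c\|h\|_{\mathcal I}$, we have $|\mathcal L(h)|\le O_P(1)\|h\|_{\mathcal I}$. I claim that, uniformly on $\|h\|_{\mathcal I}\le b$,

$$
Q_T(\theta(h))-Q_T(\theta_0)=h'\mathcal Ih-2\mathcal L(h)+o_P(1). \tag{S.10}
$$

For the first term in (6), this follows from (S.7).

For the second term with $N\to\infty$, Lemma 1(b)–(c) and (S.7) show that it equals

$$
\|(S_N^{1/2}L\dot A(h)+\Xi A_0)W^{-1/2}\|^2+o_P(1).
$$

Expanding the square gives the claim.

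For constant $N$, Lemma 1(d) shows that the second term equals

$$
\|(Z_0\dot A(h)+EA_0+Z(\hat L-I)A_0)W^{-1/2}\|^2+o_P(1).
$$

The cross product of the first and third summands is $o_P(1)$. Indeed, $Z_0\dot A(h)=Z\dot A(h)+o_P(1)$, the matrix $Z'Z(\hat L-I)$ is $-N\hat\Gamma$ or $0$, and $h\to0$. The matrices $S-K$, $Z_0(L-I)$, $L$ and $\Delta$ are bounded in probability, so the remaining terms agree with (S.10).

Compare the value of (S.10) at $\hat h$ with its value at the minimizer of the quadratic. The two points are within $o_P(1)$ in the norm $\|\cdot\|_{\mathcal I}$. Put $h_T:=\mathcal I^{-1}\nabla g/\gamma_T$, so that $\|h_T\|_{\mathcal I}=1$. Since $a_T^2=o(\gamma_T)$,

$$
(g(\hat\theta)-g(\theta_0))/\gamma_T=\mathcal L(h_T)+o_P(1).
$$

**Step 3: central limit theorem.** Let $F:=F(h_T)$. Then $\|Z_0F\|\le c$, $\ N\|F\|^2\le c$ and $F\to0$. By Lemma 1(a) and (S.1),

$$
\zeta(h_T)=\sum_tv_t'Z_0Fx_t+\sum_{s\ne t}(v_s'v_t)\,x_s'Fx_t+o_P(1),
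$$

because the omitted diagonal sum has variance at most $c\sum_t\|x_t\|^4=o_P(1)$.

Write $t_{ml}:=\operatorname{tr}(\Omega_m\Omega_l)$. Up to $o_P(1)$, the displayed polynomial has conditional variance

$$
\sum_m\operatorname{tr}(\Gamma_mF'Z_0'\Omega_mZ_0F)+\tfrac12\sum_{m,l}t_{ml}\|\Gamma_m^{1/2}(F+F')\Gamma_l^{1/2}\|^2 . \tag{S.11}
$$

With spherical errors this equals $\operatorname{tr}(\Gamma F'S_NF)+N\operatorname{tr}(\Gamma F\Gamma F)$. The second trace vanishes, because $NA_0'\Gamma L=A_0'S_NL=A_0'S=0$. The first is the second term of (8) at $h_T$. In general, (S.11) is within constant factors of its spherical value.

Let $\varpi_T^2$ be the sum of (S.11) and $Th_T'J'V^{-1}Jh_T$. Then $\varpi_T\asymp1$, and $\varpi_T=1$ with spherical errors.

To obtain normality, use Lindeberg's replacement method, as in Mossel et al. (2010). The polynomial is multilinear in the $e_{it}$. Its derivative with respect to $e_{it}$ is affine in the other variables. The second moment $I_{it}$ of this derivative is at most $c\|x_t\|^2$, and its third absolute moment is at most $cI_{it}^{3/2}$. Also $\sum I_{it}$ is at most twice the variance.

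Replacing the $e_{it}$ one at a time by normal variables thus changes the characteristic function, at a fixed argument, by at most $c\sum I_{it}^{3/2}\le c\max_t\|x_t\|=o_P(1)$.

With normal variables, diagonalize the quadratic part. Its eigenvalues are bounded by $c\|F\|\to0$ and the variance is bounded, so all cumulants of order above two vanish in the limit.

The conditional law of $\zeta(h_T)$ is therefore asymptotically normal with nonrandom variance. Since $\hat\sigma$ is $\mathcal F$-measurable, $\mathcal L(h_T)/\varpi_T\to_d\mathcal N(0,1)$.

**Step 4: the estimated direction.** Suppose $\|a\|_K=O_P(1)$ and $a=o_P(1)$. Lemma 1(b)–(c) for $N\to\infty$, or (d) for constant $N$, gives

$$
\|a\|_{\hat K}=\|a\|_K+o_P(1),\qquad S_N^{1/2}(\hat L-L)a=o_P(1).
$$

Apply (S.9) with $h_1=\hat h$. It follows that $\mathcal I^{-1/2}\mathcal D'\hat{\mathcal I}\mathcal D\,\mathcal I^{-1/2}\to_PI$. By (S.8),

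$$
\mathcal I^{-1/2}(\mathcal D'\nabla g(\hat\theta)-\nabla g(\theta_0))=O_P(a_T^2)=o_P(\gamma_T).
$$

Hence $\|\mathcal D^{-1}\tilde h/\gamma_T-h_T\|_{\mathcal I}=o_P(1)$, and so

$$
\sqrt T(\hat J\tilde h/\gamma_T-Jh_T)=o_P(1),\qquad S_N^{1/2}(\hat F/\gamma_T-F)=o_P(1).
$$

**Step 5: the estimated variances.** Put $\Upsilon_m:=Z_0'\Omega_mZ_0+\sum_lt_{ml}\Gamma_l$. Then (S.11) equals

$$
\sum_m\operatorname{tr}(\Gamma_mF'\Upsilon_mF)+\sum_{m,l}t_{ml}\operatorname{tr}(\Gamma_mF\Gamma_lF).
$$

By Step 4, the relation $se^2/\gamma_T^2=\varpi_T^2+o_P(1)$ follows from two facts.

(A) $\hat t_{ml}-t_{ml}=o_P(N)$.

(B) For nonrandom vectors $a$ with $\|S_N^{1/2}a\|\le c$, the form $a'Z'\hat\Omega_mZa$ is $O_P(1)$. If also $a\to0$, it equals $a'\Upsilon_ma+o_P(1)$.

For (A), direct calculation gives

$$
\nu_m\nu_l\hat t_{ml}=\|P_mUP_l\|^2-\mathbb I(m=l)(\operatorname{tr}P_mU)^2/\nu_m .
$$

The last term is $O_P(N)$. On its regime, $P_m$ is the identity minus a projector of bounded rank. By (S.1), $\|P_mUP_l\|$ is thus within $O_P(\sqrt{TN})$ of the norm of the $(m,l)$ block of $U$.

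The diagonal entries contribute $O_P(TN)$ to the squared norm of that block. For $s\ne t$, the variables $U_{st}^2/N$ have mean $t_{ml}/N$ and bounded variance, and are independent for disjoint pairs of dates. Chebyshev's inequality proves (A).

For (B), put $q_t:=x_t'a$ and $y:=Za=Z_0a+\sum_tq_tv_t$. Then $N\|q\|^2\le c$, $\ N\max_tq_t^2=o_P(1)$ and $\mathbb E\|y\|^4\le c$. Since $P_mq=0$,

$$
y'\hat\Omega_my=\|P_m(\mathsf VZ_0a+Uq)\|^2/\nu_m .
$$

By (S.1), the vector $\mathsf VZ_0a+Uq$ has bounded second moment in every $\mathcal F$-measurable unit direction. This proves the $O_P(1)$ claim. It also allows $P_m$ to be replaced by the identity on regime $m$.

The $t$-th entry of this vector is $v_t'y_{-t}+U_{tt}q_t$, where $y_{-t}:=y-q_tv_t$. Here $\sum_t\mathbb E(U_{tt}q_t)^2\le c$. Consider

$$
d_t:=(v_t'y_{-t})^2-y_{-t}'\Omega_my_{-t}.
$$

These variables are bounded in $L^2$. For $s\neq t$, deleting $q_sv_s$ from $y_{-t}$ changes $d_t$ by at most $c\sqrt N|q_s|$ in $L^2$. After this deletion and the symmetric one in $d_s$, the two variables are centered and independent given the remaining errors. So the average of the $d_t$ is $o_P(1)$.

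Therefore $y'\hat\Omega_my=y'\Omega_my+o_P(1)$. The latter form has conditional mean $a'\Upsilon_ma+o_P(1)$ and variance at most $c(\|q\|^2+N\|q\|^4)\le c\|a\|^2$. This proves (B). ∎

### S.5 Proof of Proposition 4

**Regularity.** Under a local perturbation, $S$ becomes $\mathcal M_T'S\mathcal M_T$, while $\Gamma$ and $V$ change by $o(1)$. The calculation behind (S.4) shows that the new matrix $K_1$ satisfies

$$
\|a\|_{K_1}=(1+o(1))\|\mathcal M_Ta\|_K=(1+o(1))\|a\|_K+O(\|a\|).
$$

The new distance is thus $(1+o(1))D_T+O(1)$, and Assumption 3(i)–(ii) holds with the same $a_T$. Step 4, with $(\theta_1,K_1)$ in place of $(\hat\theta,\hat K)$, shows that $\gamma_T$ changes by a factor $1+o(1)$. Proposition 3 now gives regularity.

**Lower bound.** For $s\in[0,1]$, put $\theta_s:=\theta(sh_T)$, $\ A_s:=A(\theta_s)$ and

$$
\mathcal M_s:=I-(A_s-A_0)(A_0'\Gamma A_s)^{-1}A_0'\Gamma .
$$

Then $\mathcal M_sA_s=A_0$. By (S.7), $(\theta_s,OB\mathcal M_s)$ is a local perturbation. Also $g(\theta_s)=g(\theta_0)+\gamma_T(s+o(1))$. By (S.9), uniformly in $s$,

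$$
\dot{\mathcal M}_s=o(1),\qquad K^{1/2}\dot{\mathcal M}_s=-K^{1/2}\dot A(h_T)W^{-1}A_0'\Gamma+o(1).
$$

Average over uniform $O$. The event $\mathcal A_T:=\{\|\tilde\Gamma-\Gamma\|\le T^{-1/4}\}$ has probability tending to one for each $s$. Let $P_\perp$ project on the range of $\tilde\Gamma^{1/2}A_s$, so that $\mathsf ZP_\perp=0$. On $\mathcal A_T$, we have $\delta=o(1)$, and (S.4) gives

$$
\|\delta P_\perp\|_{\mathsf K}^2\le\operatorname{tr}[W^{-1}\dot A(h_T)'K\dot A(h_T)]+o(1),\qquad \|\delta(I-P_\perp)\|_{\mathsf K}=o(1).
$$

Apply Lemma 2(b) to $\delta P_\perp$ and Lemma 2(a) to $\delta(I-P_\perp)$. The score of the baseline block is $\mathcal F$-measurable, with variance $Th_T'J'V^{-1}Jh_T+o(1)$ by (S.9). The panel's score is centered given $\mathcal F$. The total score $\ell_s$ therefore satisfies

$$
\mathbb E_s[\ell_s^2\,\mathbb I(\mathcal A_T)]\le h_T'\mathcal Ih_T+o(1)=1+o(1).
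$$

Let $\tilde g$ be regular, with a limit law of finite variance. Let $\mathsf X_T$ be $(\tilde g-g(\theta_0))/\gamma_T$ minus the mean of that law. Under the averaged law at $s$, $\mathsf X_T\to_d\mathsf X+s$, where $\mathsf X$ is centered. For bounded continuous $\phi$, the Cauchy–Schwarz inequality gives

$$
\big|\mathbb E_s[\phi(\mathsf X_T)\mathbb I(\mathcal A_T)]-\mathbb E_0[\phi(\mathsf X_T)\mathbb I(\mathcal A_T)]\big|\le(1+o(1))\int_0^s\big(\mathbb E_u\,\phi(\mathsf X_T)^2\big)^{1/2}du .
$$

Take $\phi$ to be the identity truncated at $\pm k$. Let $T\to\infty$ and then $k\to\infty$. The result is $s\le s(\operatorname{Var}\mathsf X+s^2)^{1/2}$. Letting $s\downarrow0$ gives $\operatorname{Var}\mathsf X\ge1$. ∎

### S.6 Proofs of the Corollaries

*Corollary 1.* Replacing $\Gamma$ by $I$ in (3) changes $K$ by at most constant factors. Hence $K\asymp\kappa_TS_*$ in the semidefinite order, and

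$$
D_T(\theta)^2\asymp T\|\sigma(\theta)-\sigma(\theta_0)\|^2+\kappa_T\|S_*A(\theta)\|^2 .
$$

If $\kappa_T\to\infty$, the set $\{D_T\le b\}$ contains $\Theta_*$, and its limit points lie in $\Theta_*$. If $\kappa_T$ is bounded, the same holds with $\Theta_\sigma$ for large $b$. Compactness gives (i).

In (ii), the rank condition and compactness give $D_T(\theta)^2\ge c^{-1}\min(T,\kappa_T)\|\theta-\theta_0\|^2$. Also $\|K\|a_T^4\le c\kappa_T/\min(T,\kappa_T)^2\to0$.

Finally, $\gamma_T^2\ge(\nabla g'h)^2/h'\mathcal Ih$ for every $h\ne0$. In the first case, choose $h$ with $Jh=0$ and $\nabla g'h\ne0$, which gives $\gamma_T^2\ge1/(c\kappa_T)$. In the second, $h=\nabla g$ gives $\gamma_T^2\ge1/(c\max(T,\kappa_T))$. In both cases $a_T^4=o(\gamma_T^2)$. ∎

*Corollary 2.* Let $H_{m,0}$ be the true impact matrices. Put $\mathcal B:=(H_{1,0}^{-1},H_{2,0}^{-1})$ and $S_R:=TR_1'R_1$, so that $S=\mathcal B'S_R\mathcal B$. The identity

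$$
\mathcal BS_N^{-1}\mathcal B'=\big(S_R+N(\mathcal B\Gamma^{-1}\mathcal B')^{-1}\big)^{-1}
$$

shows that $K\asymp\mathcal B'K_R\mathcal B$, where $K_R:=S_R(S_R+NI)^{-1}S_R$. The smallest eigenvalue of $K_R$ is $\kappa_T:=\mu_T^2/(\mu_T+N)$.

Let $\mathcal H:=H_2H_1^{-1}$, with true value $\mathcal H_0$. Then $\mathcal BA(\theta)=H_{2,0}^{-1}(\mathcal H_0-\mathcal H)H_1$, and so

$$
D_T(\theta)^2\asymp T\|\sigma(\theta)-\sigma(\theta_0)\|^2+\|H_{2,0}^{-1}(\mathcal H-\mathcal H_0)\|_{K_R}^2 . \tag{S.12}
$$

This step uses only $M=2$ and $C=(I_n,-I_n)'$, so it also applies in Section 3.

Given $(\sigma,\mathcal H)$, the parameters solve

$$
H_1H_1'=\Sigma_{u,1},\qquad H_1\Lambda_2H_1'=\mathcal H^{-1}\Sigma_{u,2}\mathcal H'^{-1},\qquad H_2=\mathcal HH_1 .
$$

The first two equations are the simultaneous diagonalization used by Rigobon (2003). The eigenvalues are distinct and ordered, and the signs are fixed, so the solution is unique and smooth. Thus $\theta\mapsto(\sigma,\mathcal H)$ is a diffeomorphism between open sets, and it is bi-Lipschitz on $\Theta$. Now (S.12) gives the upper bound on $\rho_T(b)$.

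For the lower bound, first multiply both impact matrices by $1+\epsilon/\sqrt T$, with $\epsilon$ a small constant. This keeps $D_T\le b$ and moves $g$ by order $T^{-1/2}$.

Next, let $e$ be a unit eigenvector of $K_R$ for $\kappa_T$. Let $g_m$ be the $j$-th column of $H_m$, with true value $g_{m,0}$. Keep $\sigma$ fixed and set

$$
\mathcal H=\mathcal H_0+\epsilon\min(1,\kappa_T^{-1/2})\,H_{2,0}\,e\,g_{1,0}' .
$$

For small $\epsilon$, the resulting $\theta$ lies in $\Theta$ and has $D_T(\theta)\le b$. Since

$$
(g_2-g_{2,0})-\mathcal H(g_1-g_{1,0})=(\mathcal H-\mathcal H_0)g_{1,0},
$$

the target moves by at least a constant times $\min(1,\kappa_T^{-1/2})$. Finally, $\kappa_T\to\infty$ if and only if $\mu_T/\sqrt N\to\infty$. ∎
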